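# Mastermind is NP-Complete with Two Guesses

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We prove that the Mastermind Satisfiability Problem (MSP), with the number of colors and the length of the code part of the input, is NP-complete on boards with only two guesses. With one guess it is solvable in polynomial time. Two guesses also make it #P-complete to count the solutions, and coNP-complete to decide whether a given solution is the only one. This strengthens the theorem of Stuckman and Zhang [12] and the results of Viglietta [14] for the general game, whose reductions use an unbounded number of guesses.

The hardness depends on how often the solution may repeat a color. With a limit of three or more pegs per color, the two-guess problem is NP-complete. With a limit of two, it is polynomially equivalent to Exact Matching [10], which has a randomized polynomial-time algorithm but is not known to be in P.

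## 2 The Mastermind Game

A Mastermind player tries to identify a hidden row of colored pegs from the scores given to a series of guesses. We recall the formal rules, identify some easy cases, and then ask how many guesses a board needs before it becomes hard to solve.

Following [12], the colors form the set $N_\kappa=\{1,\ldots,\kappa\}$, and a *code* is a tuple in $N_\kappa^\ell$. We take $\kappa$ to be given in unary. We write $\#A$ for the size of a set $A$, and $n_c(x)$ for the number of occurrences of the color $c$ in $x$.

**Definition 2.1** *For $x,y\in N_\kappa^\ell$, put*

$$b(x,y):=\#\{i\mid x_i=y_i\},\qquad w(x,y):=\sum_{c\in N_\kappa}\min(n_c(x),n_c(y)).$$

*Their Mastermind score is $\rho(x,y):=(b(x,y),\,w(x,y)-b(x,y))$. Its entries are the numbers of black and of white pegs.*

Suppose that $s$ is obtained from $x$ by changing some positions. At a changed position $i$, say that the color $x_i$ is *removed* and the color $s_i$ is *inserted*. The number of white pegs is the size of the intersection of the multisets of removed and inserted colors. In particular, there are no white pegs exactly when no color is both removed and inserted.

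Stuckman and Zhang observed that $\rho_1:=\ell-b$ is a distance on codes and that $\rho_2:=\ell-w$ is a distance on their multisets of colors. A score therefore confines the solution to one sphere of each kind. For a bounded number of spheres, neither distance causes any difficulty alone.

**Proposition 2.1** *Let $X,Y\subseteq N_\kappa^\ell$ have sizes bounded by a constant. Prescribe $b(x,s)$ for each $x\in X$ and $w(y,s)$ for each $y\in Y$. The codes $s$ with these values can be counted in polynomial time in each of the following cases:*

*(a) $Y$ is empty, or $\kappa$ is bounded by a constant;*

*(b) $\#X\le 1$, or $\#X=2$ and one member of $X$ has no repeated color.*

*In case (b) we may also require that $n_c(s)\le t$ for all $c$, for a given $t$.*

**Proof.** Introduce variables $\alpha_x$ for $x\in X$ and $\beta_y$ for $y\in Y$. Let $A_i(c)$ be the product of those $\alpha_x$ for which $x_i=c$.

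(a). If $Y$ is empty, the count is a coefficient of $\prod_i\sum_c A_i(c)$. If $\kappa$ is bounded, introduce a variable $\gamma_c$ for each color and expand $\prod_i\sum_c A_i(c)\gamma_c$. Each monomial records all the numbers $n_c(s)$, and hence determines each $w(y,s)$. Both products have a bounded number of variables, so they can be expanded in polynomial time.

(b). Put $B_c(j)=\prod_{y\in Y}\beta_y^{\min(j,n_c(y))}$ for $j\le t$, and $B_c(j)=0$ for $j>t$. The count is a coefficient of

$$P=\sum_{s}\ \prod_i A_i(s_i)\prod_c B_c(n_c(s)).$$

Let $I$ be the bipartite graph joining position $i$ to color $c$ whenever $x_i=c$ for some $x\in X$. A *pattern* $\pi$ gives each position $i$ either a neighbor in $I$ or the symbol $*$.

Write $A_i(s_i)=1+(A_i(s_i)-1)$ and expand the product over $i$. Each nonzero term determines a pattern, with $\pi_i=*$ where the summand $1$ was chosen and $\pi_i=s_i$ elsewhere. If $\pi$ has $f$ stars and $\sum_c j_c=f$, there are $f!/\prod_c j_c!$ ways to fill the stars with $j_c$ pegs of each color $c$. Using square brackets for coefficient extraction, we get

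$$P=\sum_{f=0}^{\ell} f!\,[\xi^f\eta^f]\,Q,\qquad Q=\sum_\pi\ \prod_i a_i(\pi_i)\prod_c C_c(n_c(\pi)),\tag{2.1}$$

where $a_i(*)=\xi$, $a_i(c)=A_i(c)-1$, and $C_c(d)=\sum_{j=0}^{\ell}B_c(d+j)\eta^j/j!$.

The sum $Q$ factors over the components of $I$. Each component has at most one cycle. This is clear if $\#X\le1$. If $X=\{x,x'\}$ and $x$ has no repeated color, charge each edge $\{i,x_i\}$ to its color and each remaining edge to its position. No vertex is charged twice, so no component has more edges than vertices.

Call the edge $\{i,c\}$ *used* if $\pi_i=c$. Root a tree component and process it from the leaves. At each vertex keep two sums over its subtree, $S^0$ and $S^1$, for the cases in which the edge to its parent is unused or used. At a position there are at most three choices to combine. At a color $c$ whose children have sums $S_i^0,S_i^1$, we have

$$S^\epsilon=\sum_d C_c(d+\epsilon)\,[\zeta^d]\prod_i(S_i^0+\zeta S_i^1).$$

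For a component with a cycle, choose a position $i$ on the cycle and sum over its three choices, with weights $a_i(\pi_i)$. For each choice, delete $i$ and, if $\pi_i=c$, replace $C_c(d)$ by $C_c(d+1)$. What remains is a tree.

All these polynomials have a bounded number of variables and polynomially bounded degree. After each $C_c$ is scaled by $\ell!$, their coefficients are integers of polynomial length. □

## 2.1 The Two-Guess Satisfiability Problem

MSP was proved NP-complete by de Bondt [1] and by Stuckman and Zhang [12]. It remains so with black pegs only [6], with two colors [1, 14], and with permutations as codes [13]. All these reductions use a growing number of guesses. By Proposition 2.1(a), the black-peg and two-color versions become easy once that number is fixed.

For a fixed $m$, we define $\mathrm{MSP}_m$ as follows.

**Input**: $\kappa$, $\ell$, and at most $m$ guesses in $N_\kappa^\ell$, each with a score.

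**Output**: YES if some $s\in N_\kappa^\ell$ has the given score against every guess, and NO otherwise.

Our reductions regard two guesses as one directed graph. Let $D$ be a digraph without loops, possibly with parallel arcs. Take its vertices as colors and its arcs as positions. Let $x_i$ be the tail and $y_i$ the head of arc $i$. We call $x$ and $y$ the *tail guess* and the *head guess* of $D$.

They differ in every position. Thus $b(x,s)+b(y,s)=\ell$ if and only if $s_i\in\{x_i,y_i\}$ for all $i$. We call such a code an *allocation*, and say that the vertex $s_i$ *holds* arc $i$.

**Theorem 2.1** *$\mathrm{MSP}_1$ is in P, and $\mathrm{MSP}_2$ is NP-complete. Hardness holds even if the first guess is $(1,1,2,2,\ldots,6n,6n)$ with score $(7n,0)$, and the second is a rearrangement of it with score $(5n,2n)$.*

**Proof.** The first assertion follows from Proposition 2.1(b). Membership in NP is clear, since scores can be computed in polynomial time.

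We reduce from Not-All-Equal 3-SAT, which is NP-complete [11]. An instance is a list of $n$ clauses, each a triple of literals. A truth assignment is *valid* if every clause has both a true and a false literal. Our digraph adapts the standard reduction from this problem to Max-Cut (see [9]).

For each clause, add the clause obtained by negating its three literals. This does not change the valid assignments. There are now $2n$ clauses and $6n$ occurrences of literals, and each variable has equally many positive and negative occurrences. Let $D$ have these occurrences as its vertices, with the following arcs.

(1) For each variable, join its occurrences in a directed cycle on which positive and negative occurrences alternate.

(2) For each clause, join its three occurrences in a directed triangle.

Every vertex has indegree and outdegree two. Ordering the arcs by their tails, the tail guess is $x=(1,1,\ldots,6n,6n)$, and the head guess $y$ is a rearrangement of $x$. Give them the scores $(7n,0)$ and $(5n,2n)$.

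Call a set $F$ of arcs *separated* if no vertex is both the tail of an arc of $F$ and the head of an arc of $F$. The black scores say that $s$ is an allocation in which the set $F$ of arcs held by their heads has size $5n$. The absence of white pegs for $x$ says that $F$ is separated. The white score for $y$ is then automatic, since $w(y,s)=w(x,s)=7n$.

It remains to show that a valid assignment exists if and only if $D$ has a separated set of $5n$ arcs.

(*If*). A separated set $F$ contains at most half the arcs of each variable cycle and at most one arc of each triangle. These bounds add up to $3n+2n$, so all are attained. Thus $F$ contains alternate arcs of each variable cycle. Declare the heads of these arcs true and their tails false. By (1), this is a truth assignment. Since $F$ is separated, its arc in each triangle goes from a false occurrence to a true one. The assignment is therefore valid.

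(*Only If*). Given a valid assignment, take all arcs that go from a false occurrence to a true one. This set is separated. It contains half of each variable cycle and exactly one arc of each triangle, so it has $5n$ arcs. □

Since $x$ and $y$ have the same multiset of colors, this instance involves only one $\rho_2$-sphere. Together with Proposition 2.1, this determines exactly when the two distances become hard in combination.

**Corollary 2.1** *Fix $p,q\ge0$. Deciding whether $p$ given $\rho_1$-spheres and $q$ given $\rho_2$-spheres in $N_\kappa^\ell$, not necessarily distinct, have a common point is NP-complete if $p\ge2$ and $q\ge1$. Otherwise it is in P.*

*Remark.* Formula (2.1) holds for any two guesses and involves at most $3^\ell$ patterns. So $\mathrm{MSP}_2$ can be solved in time $3^\ell(\ell+\kappa)^{O(1)}$. Our reduction has $\ell=12n$, and the usual reduction from 3-SAT to Not-All-Equal 3-SAT has linear size. The Exponential Time Hypothesis excludes algorithms for 3-SAT that are subexponential in the number of clauses [7]. It therefore excludes time $2^{o(\ell)}\kappa^{O(1)}$ for $\mathrm{MSP}_2$.

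## 2.2 Consistent Guesses

Many players only make guesses that could still be the solution. The second guess in Theorem 2.1 is not of this kind, but imposing the restriction does not make the problem easy.

**Theorem 2.2** *$\mathrm{MSP}_2$ remains NP-complete when the second guess $g'$ is consistent with the score of the first guess $g$, that is, when that score equals $\rho(g,g')$.*

**Proof.** Take $D,x,y$ from the proof of Theorem 2.1. The colors are the $6n$ vertices and exactly three more, $A$, $T$ and $Z$. Let $u$ be a tuple containing each color other than $A$ exactly $52n$ times, and let $L$ be its length. Put $\ell=35n+L$. The guesses have four blocks, with exponents denoting repetition:

(1) $g=(x;\ x;\ Z^{11n};\ u)$, with score $(11n,24n)$.

(2) $g'=(y;\ Z^{12n};\ Z^{11n};\ A^{L})$, with score $(\ell-29n,0)$.

Each color other than $A$ occurs at most $23n$ times in $g'$ and at least $52n$ times in $g$. Also, $A$ does not occur in $g$. Hence every code $s$ that differs from $g'$ in at most $29n$ positions satisfies

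$$w(g,s)=\ell-n_A(s).\tag{2.2}$$

In particular $w(g,g')=35n$. The guesses agree exactly on the third block, so $\rho(g,g')=(11n,24n)$, as required.

We show that a valid assignment exists if and only if this instance has a solution. Changes, removals and insertions are all relative to $g'$.

(*If*). Let $s$ be a solution. By (2.2), $n_A(s)=L$, so $A$ is removed as often as it is inserted. No color is both removed and inserted, so the fourth block is unchanged.

Let $S$ be the set of vertices that are inserted, and let $\delta$ be the number of arcs of $D$ from $S$ to its complement. A changed position of the first block is an arc with head outside $S$. So this block has at most $2(6n-\#S)$ changes. The second block has at most $12n$.

Since $b(g,s)=11n$, the number of changes in the third block equals the number of agreements with $g$ in the first two. Each such agreement is at a changed position. In the first block it is an arc from $S$ to its complement, and in the second it is an arc with tail in $S$. Therefore

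$$29n\le 2(6n-\#S)+12n+(\delta+2\#S)=24n+\delta.$$

The arcs leaving $S$ form a separated set of size at least $5n$, so a valid assignment exists.

(*Only If*). Let $S$ consist of the $3n$ false occurrences of a valid assignment. Change the $6n$ positions of the first block whose head is outside $S$, and all $23n$ positions of the second and third blocks. At each changed position $i$, put $s_i=g_i$ if $g_i\in S$, and $s_i=T$ otherwise.

The inserted colors lie in $S\cup\{T\}$ and the removed colors do not, so $\rho(g',s)=(\ell-29n,0)$. The code $s$ agrees with $g$ in $5n$ positions of the first block, in $6n$ positions of the second, and nowhere else. By (2.2), $\rho(g,s)=(11n,24n)$. □

## 3 Uniqueness of Solution

Stuckman and Zhang [12] reduced testing uniqueness to finding solutions. Viglietta [14] then proved that, with unboundedly many guesses, counting solutions is #P-complete and deciding whether a second solution exists is NP-complete. For one guess, both tasks are easy by Proposition 2.1.

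The construction of Theorem 2.1 never has a unique solution, because the complement of a valid assignment is valid. We use a second construction, based on an identity that will also be needed in Section 4.

The *type* of a vertex is the pair (outdegree, indegree). In an allocation, a vertex is *full* if it holds all its arcs, *empty* if it holds none, and *mixed* otherwise.

**Lemma 3.1** *Let $x,y$ be the tail and head guesses of a loopless digraph whose vertices have types among $(1,0)$, $(0,1)$, $(1,1)$, $(2,1)$, $(1,2)$. Every allocation $s$ has exactly $w(x,s)+w(y,s)-\ell$ mixed vertices.*

**Proof.** Since $\ell=\sum_c n_c(s)$, a vertex of type $(d^+,d^-)$ holding $j$ arcs contributes $\min(d^+,j)+\min(d^-,j)-j$ to this expression. For each listed type, the contribution is $0$ if $j=0$ or $j=d^++d^-$, and $1$ otherwise. □

**Theorem 3.1** *From a Boolean circuit one can construct in polynomial time an instance of $\mathrm{MSP}_2$, together with a polynomial-time computable bijection from the accepted inputs to the solutions. Each color occurs at most twice in each guess and at most three times in each solution.*

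**Proof.** We may assume that the circuit consists of binary NAND gates. Take a variable for each input and each gate, and one more variable $z$. Write the not-all-equal clauses

- $(u_1,u,z)$, $(u_2,u,z)$ and $(u_1,u_2,u)$ for each gate $u=\neg(u_1\wedge u_2)$;
- $(u,\bar u,z)$ for each input $u$;
- $(u,u,z)$ for the output $u$.

When $z$ is false, the three clauses of a gate say exactly that it has the correct value. So the accepted inputs correspond bijectively to the valid assignments with $z$ false.

Let $n$ be the number of clauses, and add their negated copies as before. Build a digraph as follows.

(1) Join the $6n$ occurrences in alternating variable cycles.

(2) For each of the $2n$ clauses, create a directed triangle on three *new* vertices. Add a *connecting arc* from each occurrence in the clause to its own vertex of the triangle.

(3) Insert two more occurrences $o,\bar o$, of $z$ and $\bar z$, into the cycle of $z$, preserving alternation. Add an arc from $o$ to a new vertex.

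There are $\ell=18n+3$ arcs, and all types are as in Lemma 3.1. Give the tail guess $x$ the score $(8n+1,2n)$ and the head guess $y$ the score $(10n+2,0)$. Every solution is then an allocation with exactly $2n$ mixed vertices. The bounds on repetition follow from the degrees.

(*From solutions to assignments*). If two adjacent vertices are not mixed, one is full and the other empty. So every triangle in (2) contains a mixed vertex. It follows that each contains exactly one, and that no other vertex is mixed. Each variable cycle therefore alternates between full and empty vertices. Declare the full occurrences true.

Now count the arcs held by their tails. There are $3n+1$ on the variable cycles and $3n$ among the connecting arcs. Each triangle has at least one, the arc leaving its full vertex. This already accounts for $b(x,s)=8n+1$. Hence $o$ does not hold its extra arc, so $z$ is false. Also, no other triangle arc is held by its tail.

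Write a triangle as $v_1\to v_2\to v_3\to v_1$ with $v_1$ full. Then $v_3$ holds $v_2\to v_3$ but not $v_3\to v_1$. So $v_3$ is mixed and $v_2$ is empty. The occurrence attached to $v_1$ is therefore false, and the one attached to $v_2$ is true. Thus the assignment is valid.

In a cyclically ordered triple containing both truth values, there is exactly one place where false is followed by true. So the assignment determines $v_1$ in each triangle, and hence the whole solution.

(*From assignments to solutions*). Take a valid assignment with $z$ false. Make the true occurrences full and the false ones empty. Label each triangle so that $v_1$ is attached to a false occurrence and $v_2$ to a true one. Give $v_1$ both of its triangle arcs, and give the third to $v_3$.

The count above gives $b(x,s)=8n+1$, and so $b(y,s)=10n+2$. To $w(x,s)$, each of the $3n$ original true occurrences contributes $2$, each triangle contributes $2$, and $\bar o$ contributes $1$. Thus $w(x,s)=10n+1$. The mixed vertices are the $2n$ vertices $v_3$, so Lemma 3.1 gives $w(y,s)=10n+2$. Both scores are correct. □

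**Corollary 3.1** *Counting the solutions of $\mathrm{MSP}_2$ is #P-complete under parsimonious reductions. Given codes $x,y,s$, it is coNP-complete to decide whether $s$ is the only code with scores $\rho(x,s)$ against $x$ and $\rho(y,s)$ against $y$.*

**Proof.** The first assertion is immediate from Theorem 3.1. For the second, another solution certifies a negative answer. Given a circuit $C$, form a circuit with one more input bit that accepts the all-zero input, the inputs $(1,a)$ with $C(a)=1$, and nothing else. Apply Theorem 3.1, and let $s$ be the image of the all-zero input. Then $s$ is the only solution exactly when $C$ is unsatisfiable. □

## 4 Repetition of Colors

Some versions of the game limit repetition, and Bulls and Cows forbids it altogether. Let $\mathrm{MSP}(m,r,t)$ be the version of $\mathrm{MSP}_m$ in which each guess uses each color at most $r$ times, and a solution must use each color at most $t$ times. We allow $r$ and $t$ to be infinite. Bulls and Cows is the case $r=t=1$.

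These problems are closely tied to Exact Matching (EM), introduced by Papadimitriou and Yannakakis [10].

**Input**: a graph $G=(V,E)$, a set $R\subseteq E$ of red edges, and an integer $k$.

**Output**: YES if $G$ has a perfect matching with exactly $k$ red edges, and NO otherwise.

EM is in RP [8], but no deterministic polynomial-time algorithm is known (see [4]). For its bipartite case, BEM, such an algorithm is given in a recent preprint of Du [2]. Our proofs do not use that result. Subercaseaux [13] used matchings with parity constraints to solve a different restriction of MSP, in which consecutive permutation guesses differ by a transposition.

**Theorem 4.1** *For fixed $m,r,t\ge1$, the complexity of $\mathrm{MSP}(m,r,t)$ under polynomial-time many-one reductions is as follows.*

| | $t=1$ | $t=2$ | $3\le t\le\infty$ |
|---|---|---|---|
| $m=1$, or $m=2$ and $r=1$ | in P | in P | in P |
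| $m=2$ and $r\ge2$ | reduces to BEM | equivalent to EM | NP-complete |
| $m\ge3$ | equivalent to BEM | equivalent to EM | NP-complete |

The proof uses three lemmas. Splitting vertices and encoding weights by paths are standard devices for exact matching problems; see [3] for a related equivalence with a problem on cycles. Below we specify scores through the values of $b$ and $w$. If prescribed values violate $0\le b\le w\le\ell$, there is no solution, and the reduction outputs a fixed NO instance.

**Lemma 4.1** *For fixed $m$, $\mathrm{MSP}(m,\infty,2)$ reduces to EM, and $\mathrm{MSP}(m,\infty,1)$ reduces to BEM.*

**Proof.** Let $t=2$. Take a vertex for each position and two adjacent vertices $c^1,c^2$ for each color $c$. Join every position to every $c^j$. Make a clique of the vertices $c^2$, together with one extra vertex if $\ell$ is odd.

A perfect matching defines a code $s$, with $s_i=c$ if $i$ is matched to $c^1$ or $c^2$. If $c^2$ is matched to a position, then so is $c^1$. Hence the vertices $c^j$ matched to positions are exactly those with $j\le n_c(s)$.

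Conversely, every code using each color at most twice arises in this way. For an unused color, match $c^1$ to $c^2$. The number of colors used once has the parity of $\ell$, so the remaining clique vertices can be paired off.

Give the edge $\{i,c^j\}$ two coordinates for each guess $g$. The first is $1$ if $g_i=c$, and the second is $1$ if $n_c(g)\ge j$. All other coordinates, including those of the other edges, are $0$. Over a perfect matching, these coordinates sum to $b(g,s)$ and $w(g,s)$.

No sum exceeds $\ell$, so we may read the coordinates as digits in base $\ell+1$. We now seek a perfect matching of prescribed total weight, where each edge weight is less than $(\ell+1)^{2m}$. Replace each edge of weight $a\ge1$ by a path of $2a-1$ edges whose odd-numbered edges are red. All other edges are non-red. Such a path contributes $a$ red edges if the original edge is used, and none otherwise. This gives an instance of EM of polynomial size.

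For $t=1$, answer NO if $\kappa<\ell$. Otherwise keep only the positions and the vertices $c^1$, and add $\kappa-\ell$ vertices joined to every $c^1$ by edges of weight zero. The same argument applies, and the graph is bipartite. □

**Lemma 4.2** *EM reduces to $\mathrm{MSP}(2,2,2)$ and to $\mathrm{MSP}(3,1,2)$.*

**Proof.** We may assume that $G$ has no isolated vertex and that $\#V=2\nu$. Put $\mu=\#E$ and $\lambda=\#R$. Build a digraph $H$ as follows.

(1) For each $v\in V$ of degree $d$, create a path
$$v^*\to v_1\to v_1'\to v_2\to\cdots\to v_{d-1}'\to v_d.$$
Assign the *ports* $v_1,\ldots,v_d$ to the $d$ edges at $v$.

(2) For each $e\in E$, create a vertex $e$ with an arc to each of its two ports.

(3) If $e$ is red, subdivide one of these arcs by a vertex $e'$, and add an arc $e^*\to e'$ from a new vertex.

The number of arcs is $h=6\mu+2\lambda-2\nu$. Call an allocation of $H$ *even* if every vertex holds zero or two arcs. Since all degrees are at most three, this is a parity condition.

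In an even allocation, the vertices $v^*$ and $e^*$ hold nothing. Let $J$ be the set of those $e\in E$ that hold nothing. A vertex $e'$ holds the arc from $e^*$ and exactly one of its other two arcs. Hence a port of $e$ holds its arc from $e$ or $e'$ if and only if $e\in J$.

Each $v_j'$ holds both its arcs or neither, and evenness at $v_1,\ldots,v_{d-1}$ determines these choices in turn. The total number of arcs held by the ports of $v$ has the parity of $1+\deg_J(v)$. So evenness at $v_d$ says that $\deg_J(v)$ is odd.

Thus even allocations correspond bijectively to the sets $J\subseteq E$ in which all degrees are odd. Such a set is a perfect matching exactly when $\#J=\nu$. We must therefore force evenness, $\#J=\nu$, and $\#(J\cap R)=k$.

(*Two guesses*). Attach arcs to or from new leaves so that each vertex $e\in E$ has type $(2,1)$ and every other vertex of $H$ has type $(1,2)$. Suppose that $p$ of the new leaves are tails and $q$ are heads. For the tail and head guesses $x,y$ of the enlarged digraph, prescribe

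$$\begin{aligned}
b(y,s)&=q+2\mu+\lambda+2\nu+k, & b(x,s)&=\ell-b(y,s),\\
w(x,s)&=p+h/2+\mu-\nu, & w(y,s)&=\ell+h/2-w(x,s).
\end{aligned}$$

By Lemma 3.1, the two equations on the right say that $s$ is an allocation with $h/2$ mixed vertices. Leaves are never mixed. The vertices of $H$ now have degree three, so none is full when $t=2$. Thus exactly $h/2$ of them are nonempty. These must hold all $h$ arcs of $H$, so each holds two arcs of $H$ and no new arc.

Hence $s$ is an even allocation of $H$, extended by giving each new arc to its leaf. Conversely, every such extension satisfies the equations on the right.

In such an extension, exactly one of the two arcs at each $v_j'$ is held by its head. The heads therefore hold $d$ arcs on the path of $v$, and $2\mu$ path arcs in all. They also hold the $\lambda$ arcs $e^*\to e'$. Each $e\in J$ adds two more arcs, or three if it is red. To $w(x,s)$, a nonempty vertex of $H$ contributes $2$ if it belongs to $E$ and $1$ otherwise. So

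$$b(y,s)=q+2\mu+\lambda+2\#J+\#(J\cap R),\qquad w(x,s)=p+h/2+\mu-\#J.$$

The two equations on the left now say exactly that $\#J=\nu$ and $\#(J\cap R)=k$.

(*Three guesses*). Take the arcs of $H$ as positions, and write the two ends of each arc in different guesses among $g^1,g^2,g^3$:

- Tails go in $g^1$, except that for one unsubdivided arc from each $e$ to a port, the tail goes in $g^2$.
- Heads go in $g^2$ for the arcs in (1) and the arcs $e\to e'$. All other heads go in $g^3$.

No vertex appears twice in a guess. Fill the remaining entry of each position with a *dummy* color of its own. Call the vertices and dummies *main* colors.

For each main color and each guess that lacks it, append a position. It carries the main color in that guess, and one fresh color in both other guesses. Each guess now contains every main color, and no guess repeats a color. Let $p_j$ be the number of fresh colors in $g^j$. Prescribe

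$$b(g^j,s)=p_j+k_j,\qquad w(g^j,s)=p_j+h/2,$$

where $k_3=\lambda+2\nu$, $k_2=3\mu-\nu+k$, and $k_1=h-k_2-k_3$.

An original position yields at most one black peg in total, and an appended position at most two. The prescribed sum $h+p_1+p_2+p_3$ requires equality everywhere. So each appended position takes its fresh color, and each original position takes one of its three entries.

The values of $w$ now say that exactly $h/2$ main colors fill the $h$ original positions. Since $t=2$, each of them is used twice, and so none is a dummy. Thus $s$ is an even allocation extended by the fresh colors. Conversely, every such extension has the prescribed values of $w$ and the prescribed sum of black scores.

Counting as before, such an extension has

$$b(g^3,s)=p_3+\lambda+2\#J,\qquad b(g^2,s)=p_2+2\mu+(\mu-\#J)+\#(J\cap R).$$

These are the prescribed values exactly when $\#J=\nu$ and $\#(J\cap R)=k$. □

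**Lemma 4.3** *BEM reduces to $\mathrm{MSP}(3,1,1)$.*

**Proof.** We may assume that both sides $U,U'$ of $G$ have $\nu$ vertices. Number the edges $1,\ldots,\mu$ and put $L=2\mu+1$. Build a graph $G'$ with labeled edges.

(1) Replace each vertex $v$ by a path $v_0,v_0',v_1,\ldots,v_{L-1}',v_L$. Give the edges $v_jv_j'$ label 1 and the edges $v_j'v_{j+1}$ label 2.

(2) If edge number $e$ joins $u\in U$ to $v\in U'$, add an edge of label 3 from $v_{2\mu-2e}$ to $u_{2e+1}$ if $e$ is red, and to $u_{2e}$ otherwise.

The graph $G'$ is bipartite with equal sides, and no vertex meets a label twice. A perfect matching matches exactly one vertex $v_j$ of each path outside that path. The rest of the path is then forced, and contributes $j$ edges of label 1.

So the perfect matchings of $G$ with $k$ red edges correspond to the perfect matchings of $G'$ with $k_j$ edges of label $j$, where

$$k_1=2\mu\nu+k,\qquad k_2=2\nu L-k_1,\qquad k_3=\nu.$$

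Take one side of $G'$ as positions and the other as colors. At each position, let $g^j$ carry the neighbor along the edge of label $j$. If there is no such edge, use a new dummy color and append a position. This position carries the same dummy in the other two guesses, and a fresh color in $g^j$. No guess repeats a color.

Let $p_j$ be the number of appended positions at which $g^j$ carries a dummy. Prescribe $b(g^j,s)=k_j+p_j$, and let the prescribed $w(g^j,s)$ be the number of entries of $g^j$ that are not fresh colors.

As in Lemma 4.2, the sum of the black scores forces each appended position to take its dummy, and each original position to take one of its entries. Since $t=1$, the original positions take distinct neighbors in $G'$. This gives a perfect matching with the required label counts.

Conversely, such a matching, extended by the dummies, has the prescribed black scores. It uses exactly the colors that are not fresh, once each, so it also has the prescribed values of $w$. □

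**Proof of Theorem 4.1.** The first row follows from Proposition 2.1(b). Increasing $m$ or $r$ only adds instances, so the remaining entries for $t\le2$ follow from Lemmas 4.1–4.3. Theorem 3.1 shows that $\mathrm{MSP}(2,2,t)$ is NP-complete for every $t\ge3$. It remains to treat $\mathrm{MSP}(3,1,t)$ for $t\ge3$.

Exact Cover by 3-Sets is NP-complete even when there are $3n$ elements and $3n$ sets, with every element in exactly three sets [5]. The incidence graph is then a 3-regular bipartite graph, so it can be split in polynomial time into three perfect matchings. Take the elements as positions and the sets as colors. The matchings give three guesses that differ pairwise in every position, each containing every color once. Give each the score $(n,0)$.

In a solution, the black scores force every element to take a set containing it. The values of $w$ say that exactly $n$ sets are used, so these sets form an exact cover. Conversely, an exact cover gives a code using $n$ colors three times each. Each of these colors earns exactly one black peg from each guess, so all three scores are $(n,0)$. □

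*Remark.* Given Du's result [2], the whole column $t=1$ lies in P. The column $t=2$ lies in RP unconditionally. A deterministic polynomial-time algorithm for two-guess Mastermind, with no color used more than twice in any code, exists if and only if Exact Matching in general graphs is in P.
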